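\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\done}{\hspace*{\fill} $\Box$}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf Additive Feedback Approaches the Optimal Cost Almost Everywhere for a Class of Second Order Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much performance is lost when the system $\dot x=f(x,y)$, $\dot y=g(x,y)+u$ is driven to the origin by an additive law $u=u_1(x)+u_2(y)$, with the running cost $Q+ru^2$ given in advance.
It is assumed that $f$ and $g$ are smooth, that $Q\ge0$ is locally Lipschitz, that all three vanish at the origin, and that $\partial f/\partial y\ne0$ wherever $f=0$.
The main result is that there is a sequence of additive polynomial laws, each locally exponentially stabilizing, whose costs converge to the value function at almost every initial state.
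The optimal feedback need not be additive, and no regularity of the value function is required.
A second result identifies the price of this convergence.
Suppose that the value function is a $\mathcal C^1$ solution of the Hamilton-Jacobi-Bellman equation, and that the optimal feedback $k$ is locally Lipschitz, satisfies $g+k\neq0$ almost everywhere, and is not additive on a square centered at the origin.
Then the laws cannot be uniformly bounded on that square.
If also $f(x,0)\equiv0$, they cannot stabilize the whole square.
\end{abstract}

\section{Introduction}
\noindent A sum of functions of the individual state variables is one of the simplest nonlinear extensions of linear state feedback.
For a second order system it reads $u=u_1(x)+u_2(y)$, and it can be seen as a nonlinear spring in parallel with a nonlinear damper.
Rodrigues, Henrion and Abedinpour Fallah \cite{rhf} showed that such additive laws solve the Hamilton-Jacobi-Bellman (HJB) equation in many problems, provided that the state cost is chosen together with the controller.
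These costs are special: by \cite[Lemma 1]{rhf} they are parametrized by three functions of one variable.
A designer whose cost is already fixed will want to know what is lost by insisting on an additive law, and will hope for three properties:
\begin{enumerate}
\item The cost can be brought as close as desired to the optimal cost
\item The law remains bounded on the operating region as the accuracy improves
\item The whole operating region is stabilized
\end{enumerate}

Inverse optimality goes back to Kalman \cite{kalman}.
Its nonlinear versions, such as \cite{rhf} and \cite{pan}, adapt the cost to the controller and so do not answer this question.
For a prescribed cost, the closest results concern feedback with no restriction on how the state variables are combined.
References \cite{ancona2} and \cite{priuli} construct nearly optimal discontinuous laws, called patchy feedbacks.
Reference \cite{jones} bounds the loss of controllers derived from polynomial approximations of the value function.
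Reference \cite{kunisch} obtains smooth laws whose costs converge in $L^p$, assuming a value function that is H\"older continuous with exponent above $1/2$ and a Lyapunov-type condition.
These works apply in any dimension, but their controllers are general functions of the state.
Approximation theory suggests that additive laws cannot do as well.
Kolmogorov's superposition theorem \cite{kolmogorov} needs a second layer of functions.
Without that layer every additive $u$ satisfies
\begin{equation}\label{rectangle}
u(x,y)-u(x',y)-u(x,y')+u(x',y')=0,
\end{equation}
so a continuous function that is not additive stays at a positive distance from the additive ones (see \cite{diliberto}).

This paper shows that property 1 can nevertheless be obtained.
For the second order problems that satisfy assumption (A) below, Theorem \ref{main} gives an additive polynomial law whose cost is within $\eps$ of the optimum on a given compact set, except for initial states of total area less than $\eps$.
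The law does not approximate the optimal feedback on the state space.
It gathers most trajectories onto finitely many curves and produces a good input along those curves only.
Theorem \ref{gap} concerns regular problems whose optimal feedback is not additive.
It shows that property 1 then excludes property 2, and that it also excludes property 3 when $f(x,0)\equiv 0$, as in mechanical systems.

Several classical devices enter the proofs.
Assembling a feedback from open loop trajectories is in the spirit of \cite{ancona1}.
Almost invariant functions are obtained by summing over F{\o}lner sets \cite{folner}.
Holding the state on a line by high gain is familiar from sliding modes \cite{utkin} and from pinning in oscillating potentials \cite{menon}.
Fast switching and parametrized measures go back to Young \cite{young}.

Section \ref{positive} constructs the laws and Section \ref{negative} proves the obstruction. Each ends with an example.
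Subscripts $x,y$ denote partial derivatives, $|E|$ is the Lebesgue measure of a set $E$, and smooth means $\mathcal C^\infty$.
Throughout, $\chi$ is a smooth even function that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$ and is nonincreasing on $[0,\infty)$.

\section{Optimal Control Problem Definition and Approximate Solution}\label{positive}
\noindent With $z=(x,y)\in\RE^2$ and $r>0$, the problem to be studied is
\begin{equation}\label{problem}
\begin{array}{rcl}
V(z_0)&=&\inf\int_0^\infty\{Q(z)+ru^2\}\,dt\\[2pt]
&s.t.&\dot x=f(x,y),\quad \dot y=g(x,y)+u\\
&&z(0)=z_0,\quad \lim_{t\to\infty}z(t)=0,\quad u\in L^2
\end{array}
\end{equation}
where $\inf\emptyset=\infty$. The standing assumption is the following.
\begin{itemize}
\item[(A)] The functions $f,g$ are smooth, $Q\ge0$ is locally Lipschitz, $f(0)=g(0)=Q(0)=0$, and $f_y\neq0$ on $Z=\{f=0\}$.
\end{itemize}
The last condition says that the linearization is controllable at every state that a constant input can hold at rest. It implies $|Z|=0$.
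For a locally Lipschitz feedback $u$, let $J(z_0,u)$ be the cost of the closed loop solution from $z_0$ if this solution tends to the origin, and $\infty$ otherwise. Thus $J\ge V$.

A \emph{path} is a continuous, piecewise smooth curve on a compact time interval with $\dot x=f(z)$.
Its input is $u=\dot y-g(z)$ and its cost is $\int(Q+ru^2)dt$.
An \emph{arc} is a path that avoids $Z$.
Every continuous, piecewise smooth graph $y=\phi(x)$ that avoids $Z$ is an arc when traversed with $\dot x=f$.
Where $f_y\ne0$, the pair $(x,v)=(x,f)$ is a local coordinate system. There a path is determined by $x(t)$, and
\begin{equation}\label{flat}
\dot x=v,\qquad u=\frac{\dot v-f_xv}{f_y}-g.
\end{equation}
A path is changed \emph{slightly} if its uniform displacement, up to a change of time, and the increase of its cost can be made as small as desired.

The construction has three steps.
The problem is first reduced to finitely many paths.
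These are then followed by one additive law with the help of a brake that can freeze $y$.
Finally, the brake is itself realized by additive terms.

\subsection{Step I: Reduction to finitely many paths}

\begin{lemma}\label{paths}
The function $V$ is measurable. Given a compact set $K$ and $\eps>0$, there are a compact set $K_1\subset (K\cap\{V<\infty\})\setminus Z$ with $|(K\cap\{V<\infty\})\setminus K_1|<\eps$, a number $d>0$, and finitely many paths $\Gamma_i$ ending at the origin, with the following properties.
\begin{itemize}
\item[(a)] Each $\Gamma_i$ meets $Z$ at finitely many times, called turns. Near a turn it is smooth with $\ddot x\neq0$, and $\ddot x>0$ at the final turn. The abscissae of the non-final turns of all the paths are distinct and nonzero. No path starts at the abscissa of a turn.
\item[(b)] For each $z\in K_1$ there is a path $\Gamma_i$ of cost less than $V(z)+2\eps$ such that, if $|z'-z|<d$ and $\Gamma'$ is a curve uniformly $d$-close to $\Gamma_i$, then a horizontal arc of cost less than $\eps$ leads from $z'$ to $\Gamma'$.
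\end{itemize}
\end{lemma}
{\bf Proof.}
Fix $z_0=(x_0,y_0)\notin Z$ with $V(z_0)<\infty$, and a trajectory of (\ref{problem}) of cost less than $V(z_0)+\eps$.
Stop it very near the origin and replace its input by a smooth one that is close in $L^2$.
Continue $x(t)$ for one unit of time by the cubic that brings $(x,\dot x)$ to $(0,0)$.
By (\ref{flat}) the added cost is arbitrarily small.
This gives a path on some interval $[0,T]$ from $z_0$ to the origin, with $x\in H^2(0,T)$ and cost less than $V(z_0)+\eps$.

Approximate $\ddot x$ in $L^2$ by a polynomial that is positive at $T$, and integrate twice from $T$.
The result is a polynomial $p$, close to $x$ in $H^2$, with $p(T)=0$, $\dot p=(t-T)q$ and $q(T)>0$.
After adding a small constant to $q$, the real zeros of $\dot p$ are simple.
Let $\zeta$ be smooth, equal to $1$ near $\{t:z(t)\in Z\}$, and supported where $t>0$ and $f_y(z(t))\ne0$.
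Replace $x$ by $x+\zeta(p-x)$ and recover $y$ from $f(x,y)=\dot x$ by the implicit function theorem.
By (\ref{flat}) this is a slight change.
The new $\dot x$ vanishes only in the interior of $\{\zeta=1\}$, so the first two sentences of (a) hold.

Assume $f(z_0)>0$, the other case being symmetric.
The path begins as a graph $y=\phi(x)$.
For small $\lambda>0$ with $x_0+3\lambda\ne0$, replace its initial part over $[x_0,x_0+5\lambda]$ by the polygon with vertices
$$(x_0+3\lambda,\,y_0-3\lambda),\quad (x_0+4\lambda,\,y_0+3\lambda),\quad (x_0+5\lambda,\,\phi(x_0+5\lambda)).$$
Its slopes stay bounded as $\lambda\to0$, so the cost remains below $V(z_0)+\eps$.
Let $R$ be the open square with center $z_0$ and half-side $\lambda$.
By the intermediate value theorem, every point within $\lambda/2$ of $R$ is joined to every curve $\lambda/2$-close to the new path by a horizontal arc of cost $O(\lambda)$. We take $\lambda$ so that this cost is below $\eps$.
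In particular $V\le V(z_0)+2\eps$ on $R$.
Hence $V$ is upper semicontinuous off $Z$, and therefore measurable.

Each set $K^m=\{z\in K\setminus Z:m\eps\le V(z)<(m+1)\eps\}$, $m=0,1,\dots$, is covered by countably many squares $R$ centered at points of $K^m$.
For $z\in K^m\cap R$ the corresponding path costs less than $V(z)+2\eps$.
Keep finitely many of the sets $K^m\cap R$ and a sufficiently large compact subset $K_1$ of their union.
Finally, add to $x(t)$ small bump functions that are constant near the non-final turns.
This slight change separates the abscissae as required in (a), and (b) holds for small $d$. \done

\subsection{Step II: An additive law with a brake}
The next lemma is the way around (\ref{rectangle}).
It says that one additive function can approximate unrelated values along most of each of many lines, once the lines have been moved a little.
The amplitude $M$ does not depend on the number of lines.

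\begin{lemma}\label{phase}
Let $C\ge1$, $M\ge C+2$ and $0<\eta<1$. Consider finitely many compact intervals $I_j$ and real numbers $p_j,c_j,q_j$ with $|q_j|\le C$.
There are a smooth function $\alpha:\RE\to[-\pi M,\pi M]$, numbers $p_j',c_j'$ within $\eta$ of $p_j,c_j$, and a closed set $D$ with $|D\cap I_j|\le C|I_j|/M$, such that for all $j$
\begin{equation}\label{phaseeq}
|\alpha(x)-\alpha(p_j'x+c_j')-q_j|\le\eta,\qquad x\notin D.
\end{equation}
\end{lemma}
{\bf Proof.}
Choose a transcendental number $\rho<-1$ so close to $-1$ that each $p_j$ is within $\eta$ of an integer power $p_j'=\rho^{m_j}$.
Put $B=1+2\max|m_j|$, and choose $R\ge B+1$ with $M\arcsin(B/R)\le\eta$.
On the $n$-torus let $\Sigma(\theta)=\sum_{m=1}^ne^{\mathrm i\theta_m}$, and let $\Delta$ be the closed set where
$$|\Sigma|\le R\qquad\mbox{or}\qquad|\arg\Sigma|\ge\pi-(C+2)/M.$$
By the central limit theorem, the Haar probability of the first event tends to zero as $n\to\infty$.
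By rotation invariance, that of the second is $(C+2)/(\pi M)<C/M$.
Fix $n$ so that $\Delta$ has probability less than $C/M$. For $L>0$ set
$$S(x)=\sum_{m=1}^ne^{\mathrm iL\rho^mx},\qquad D=\{x:(L\rho x,\dots,L\rho^nx)\in\Delta\}.$$

The frequencies $\rho,\dots,\rho^n$ are rationally independent.
By the Kronecker-Weyl theorem, their linear flow on the torus is equidistributed, uniformly in the starting point.
In particular its visits to a nonempty open set have bounded gaps.
For large $L$ we therefore have $|D\cap I_j|\le C|I_j|/M$, and there are $c_j'$ within $\eta$ of $c_j$ with
$$|e^{\mathrm iL\rho^mc_j'}-e^{-\mathrm iq_j/M}|<1/n,\qquad m=1,\dots,n.$$
Multiplying $x$ by $\rho^{m_j}$ only shifts the summation index in $S$, so that
$$|S(p_j'x+c_j')-e^{-\mathrm iq_j/M}S(x)|\le B\qquad\mbox{for all }x.$$
If $x\notin D$, it follows that $S(p_j'x+c_j')$ has modulus at least $1$ and argument within $\eta/M$ of $\arg S(x)-q_j/M$.
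Both it and $S(x)$ then lie in the closed set $\{\zeta\in\mathbb C:|\zeta|\ge1,\ |\arg\zeta|\le\pi-1/M\}$.
Let $\Psi:\mathbb C\to[-\pi,\pi]$ be smooth and equal to $\arg$ on this set.
Then $\alpha=M\,\Psi\circ S$ satisfies (\ref{phaseeq}). \done

\medskip
Given a smooth additive function $w=w_1(x)+w_2(y)$, write $h=g+w$.
A \emph{run} is a path with input $u=w$ along which $h\ne0$.
A \emph{slide} is a horizontal arc of positive length, so its input is $u=-g$.
A path is \emph{switched} if it consists of finitely many alternating slides and runs.

\begin{lemma}\label{brake}
For every $C\ge1$ and $\eps>0$ there is a number $M$ with the following property.
Consider finitely many arcs, of total duration less than $C$, on which $\sup|z|<C$ and $\sup|\dot y|<C$.
For every $d>0$ there is a smooth additive $w$ with $|w_2|\le\pi M$ such that each arc can be replaced by a switched arc with the same end points, at vertical distance less than $d$, that begins and ends with a slide.
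The total cost increases by less than $\eps$.
\end{lemma}
{\bf Proof.}
Let $G=\max_{|z|\le C}|g|$ and $C_1=C+G+6$. For $\tau\in(0,1)$ and an integer $N$ put
$$\kappa=\tau/(C+2),\qquad M=N^3,\qquad A=4N^2,$$
where $N$ is so large that $M\ge C_1$, $NA\ge\pi M+G+2A$ and $\kappa N>2C$.

Replace the arcs by inscribed polygons.
Take these so fine that the hypotheses persist, the cost changes by less than $\tau$, and on each side the input varies by less than $\tau$ and $|f|$ varies by a factor less than $2$.
Horizontal sides are already slides and are left alone.
On each other side $y=p_jx+c_j$, $x\in I_j$, let $s_j$ be the sign of $\dot y$, let $\bar u_j$ be one value of the input, and put $q_j=\bar u_j+4\tau s_j$.
Apply Lemma \ref{phase} with the constant $C_1-2$.
Replace the side by the line $y=p_j'x+c_j'$, except over two end intervals of length $|I_j|/M$, where straight segments join this line to the old vertices.
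As $\eta\to0$ the new polygons converge to the old ones together with their slopes.
For small $\eta$ the preceding properties persist, the cost changes by less than another $\tau$, and
\begin{equation}\label{good}
|\dot y|+2\tau<s_j\left(g+\alpha(x)-\alpha(y)\right)<|\dot y|+6\tau
\end{equation}
except over $D$ and the end intervals.
The exceptional times have total measure at most $2CC_1/M$.

Divide $[-C,C]$ into cells of length at most $\ell$, with the abscissae of all vertices among the division points.
In the interior of each cell choose disjoint closed intervals: a main slot of relative length $1-\kappa$, and auxiliary slots numbered $m=-N,\dots,N$, each of relative length $\kappa/(2N+2)$.
Set $w_2=-\alpha$.
Let $w_1$ be smooth, equal to $\alpha$ on the main slots and to $mA$ on the auxiliary slots numbered $m$.

Consider the piece of a non-horizontal side over one cell, with duration $\Delta t$ and rise $\Delta y$.
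It will be replaced as follows: slide to the beginning of one slot, run until the final height of the piece is reached, and slide to the end of the cell.
As $\ell\to0$, the oscillations of $f,1/f,g,Q,\alpha(x),\alpha(y)$ on the rectangle spanned by the piece tend to zero, uniformly over the pieces.
We must check that the run reaches the final height within its slot.

Call the piece good if (\ref{good}) holds at one of its points, and let $\beta$ be the value of $|\dot y|$ there, so that $|\Delta y|=(\beta+o(1))\Delta t$.
In this case use the main slot.
Since $(1-\kappa)(\beta+2\tau)\ge\beta+\tau$, the slot is long enough for small $\ell$, and $0<s_jh\le\beta+7\tau$ on the run.

For a bad piece, choose $|m|\le N$ such that $A\le s_j(g+mA-\alpha(y))\le2A$ at one of its points, and use slot $m$.
Then $A/2\le s_jh\le3A$ on the run.
The slot is long enough because
$$\frac A2\cdot\frac{\kappa}{2N+2}\ge\frac{\kappa N}{2}>C.$$
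The bad pieces have total duration at most $2CC_1/M$.

The cost of an arc can be written as
$$\int(Q+rg^2)\,dt-2r\int g\,dy+r\int|\dot y|\,|dy|.$$
Each piece and its replacement cross the same rectangle monotonically, so the first two terms change by $o(1)$ as $\ell\to0$.
Estimating the last term separately on good and bad pieces, the total increase is at most
$$2\tau+7r\tau C^2+6rC^2C_1A/M+o(1).$$
Since $A/M=4/N$, we can choose $\tau$ and then $N$, in terms of $C$ and $\eps$ only, so that this is less than $\eps$ for small $\ell$.
Finer polygons and smaller $\eta,\ell$ bring the displacement below $d$. \done

\begin{remark}
Lemma \ref{phase} leaves errors of order $M$ during a fraction of the time of order $1/M$. A quadratic cost could not tolerate these. The auxiliary slots reduce their contribution to $O(M^{-1/3})$.
\end{remark}

\begin{lemma}\label{turns}
The paths of Lemma \ref{paths} can be changed slightly into paths that are switched for one smooth additive function $w$, which depends on the tolerance.
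Each new path begins with a slide and ends with a run into the origin, and each run meets $Z$ at most once.
\end{lemma}
{\bf Proof.}
For each abscissa $\xi$ of a turn consider the strip $|x-\xi|\le2\lambda^2$, with $\lambda$ small.
A visit of a path to this strip either contains a turn or is a transversal crossing $y=\phi(x)$.
In the second case, replace the graph over $|x-\xi|\le3\lambda^2$ by the three-sided polygon that has height $\phi(\xi)$ in the strip.
The slopes stay bounded as $\lambda\to0$, so this is a slight change.
The parts of the paths outside the open strips are now arcs that satisfy the hypotheses of Lemma \ref{brake} with $C$ independent of $\lambda$.
Apply that lemma. The number $M$ is also independent of $\lambda$.

We are still free to change $w_1$ inside the strips.
At a turn $P=(\xi,y_P)$ one has $\dot y=\ddot x/f_y\neq0$. Let $s$ be its sign, which is the same for all final turns.
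Redefine $w_1$ smoothly in the strip so that $w_1=s(\pi M+G+A_0)$ for $|x-\xi|\le\lambda^2$, where $G$ bounds $|g|$ near the paths and $A_0>0$ will be chosen below.

The path enters the strip, and leaves it if the turn is not final, at heights whose distance from $y_P$ is of exact order $\lambda$.
For $|y-y_P|=O(\lambda)$ in the strip,
$$f=f_y(P)(y-y_P)+O(\lambda^2).$$
Hence, at each of these heights, $f$ keeps its sign across the strip and has exact order $\lambda$.
On the run through $P$ one has $sh\ge A_0$ and $|dx/dy|=O(\lambda)/A_0$ as long as $|x-\xi|\le\lambda^2$.
For a large $A_0$, independent of $\lambda$, this run therefore stays in $|x-\xi|<\lambda^2$ between the two heights.
It meets $Z$ only at $P$, because $\frac{d}{dt}f=f_xf+f_yh$ keeps its sign.

Replace the visit by a slide from the entry point to this run, the run itself, and a slide to the exit point. At a final turn, stop at $P$.
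The replacement lasts $O(\lambda)$ and its input is bounded independently of $\lambda$, so the change is slight. \done

\subsection{Step III: Realization of the brake by additive terms}
A \emph{network} consists of three objects:
\begin{itemize}
\item a smooth additive law $w$ with $w(0)=0$, whose closed loop linearization at the origin is Hurwitz;
\item finitely many horizontal lines, called \emph{rails}, that miss the origin;
\item finitely many points on the rails, called \emph{exits}, with distinct nonzero abscissae, at which $fh\neq0$.
\end{itemize}
The \emph{motion} from a point off the rails follows $u=w$ until it arrives at a rail, slides until it meets an exit, follows $u=w$ again, and so on.
It is \emph{regular} if it has finitely many pieces, the last piece tends to the origin, every arrival point satisfies $fh\ne0$ and is not an exit, and $f\ne0$ whenever $x$ is the abscissa of an exit.

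\begin{lemma}\label{network}
Given a compact set $K$ and $\eps>0$, there are a network and a measurable set $K_2\subset K\cap\{V<\infty\}$ with $|(K\cap\{V<\infty\})\setminus K_2|<2\eps$, such that the motion from each $z\in K_2$ is regular and costs at most $V(z)+6\eps$.
These motions stay in one compact set, and $|f|$ has a common positive lower bound at their points whose abscissa is that of an exit.
\end{lemma}
{\bf Proof.}
Start from Lemmas \ref{paths} and \ref{turns}.
All changes, including those below, are taken so small that each $\Gamma_i$ moves by less than $d$ and its cost grows by less than $\eps$ in total.
Runs are transversal to horizontal lines, and also to $Z$, where $\frac d{dt}f=f_yh$.
Since slides have positive length, a small displacement of a run can be absorbed by changing the lengths of the adjacent slides.

\emph{Rails.}
Add a small constant to $w$ so that $|\{h=0\}|=0$, and recompute each run backward from its end point.
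Choose a compact set $K_1'\subset K_1$ on which $xyfh\neq0$, with $|K_1\setminus K_1'|<\eps$.
By prolonging or shortening runs, change the heights of the slides so that none is a height at which some run meets $Z$.
Choose rails that avoid all such heights, including zero, and contain all the slides.
Take them so dense that the solution with $u=w$ from any point of $K_1'$ meets a rail within distance less than $d$, at a cost less than $\eps$, and without leaving a fixed compact set on which $xyfh\ne0$.

Going backward along each run, insert a very short slide wherever its interior crosses a rail.
Call the resulting runs \emph{links}.
A link starts on a rail, meets no rail in its interior, and meets $Z$ at most once.
It ends on another rail, unless it is the final link, which ends at the origin and is common to all paths by backward uniqueness.

Mark the abscissae of the start of each link, of its end, and of its point on $Z$ if there is one.
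When the start moves along its rail, each marked abscissa varies injectively, because $Z$ is locally a graph over $x$.
Moving the non-final links one at a time, we arrange that different links share no marked abscissa.
Note that $0$ is marked for the final link, and that $x$ is strictly monotone on a link up to its point on $Z$. It follows that
\begin{itemize}
\item[($*$)] the starts of the links have distinct nonzero abscissae, no link ends at a start, and $f\ne0$ wherever a link has the abscissa of a start.
\end{itemize}

\emph{The origin.}
Use the coordinates $(x,v)$ of (\ref{flat}).
The final link reaches the origin with $\dot v=f_y(0)h(0)>0$.
Hence $v<0<x$ along it before the end, and near the origin it has the form $v=-\sqrt{E_1(x)}$, where $E_1'=2\dot v$ tends to a positive limit.
Since $f_y(0)\ne0$, there are $k_1,k_2$ such that the law
$$w_0=w-w(0)-k_1x-k_2y$$
gives a linearization with eigenvalues $-1$ and $-2$.
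One half of its strong stable manifold has the form $v=-\sqrt{E_0(x)}$, $x>0$, with $E_0\sim4x^2$ and $E_0'\sim8x$.
For small $\delta$, replace the part $0<x\le2\delta^2$ of the final link by $v=-\sqrt{E(x)}$, where
$$E=\chi(x/\delta^2)E_0+\left(1-\chi(x/\delta^2)\right)E_1.$$
On this part $E_0\le E\le E_1=O(\delta^2)$, so $x=O(|v|)$ and $v=O(\delta)$.
Moreover $\dot v=E'/2$ is nonnegative and bounded independently of $\delta$.
By (\ref{flat}) the input is bounded and $Q+ru^2=O(\dot v+|v|)$.
The new part tends to the origin in infinite time and costs $O(\delta)$.

Let $y=Y(x)$ and $u=U(x)$ describe the whole new final link. Define $b(y)=-k_2y\chi(y/\delta)$ and
$$a(x)=\left\{\begin{array}{ll}U(x)-w(x,Y(x))-b(Y(x)),&x>0\\[2pt] -(w(0)+k_1x)\chi(x/\delta^2),&x\le0\end{array}\right.$$
with $a=0$ beyond the start of the link.
For $0<x\le\delta^2$ we have $Y=O(\delta^2)$, and so $a=-w(0)-k_1x$.
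Also, $a=0$ once $x\ge2\delta^2$ and $|Y(x)|\ge2\delta$.
Thus $a$ is smooth, bounded independently of $\delta$, and supported in $|x|=O(\delta^2)$, while $b=O(\delta)$.

Replace $w$ by $w+a+b$. This law equals $w_0$ near the origin and generates the new final link.
The other links cross $x=0$ transversally and have their ends off the axes.
With their starts kept fixed, they change only slightly, by Gronwall's inequality.
For small $\delta$ the law is unchanged near the ends of links that lie on rails and along the first pieces from $K_1'$. Links still meet no rail in their interior, and $(*)$ persists.

\emph{Exits.}
Different paths may disagree about where to leave a rail. This is settled by dynamic programming.
A \emph{route} from a point of a rail is a finite alternation of slides, here allowed to have length zero, and links, ending with the final link.
Its \emph{price} is its cost plus a toll $\tau>0$ per link, where $\tau$ is so small that each $\Gamma_i$ pays less than $\eps$ in tolls.
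Only finitely many routes from a given point lie below a given price, so a cheapest route exists whenever a route exists.
Declare the start of a link to be an exit if some cheapest route from that point takes the link at once.

Consider a cheapest route. Its tails are cheapest, so its first link starts at an exit.
If it passes an earlier exit, replace its tail at the first exit by a cheapest route that leaves the rail there.
Thus some cheapest route agrees with the motion up to the end of the first link.
The least remaining price then has dropped by at least $\tau$.
By induction, the motion is itself a cheapest route.

Remove from $K_1'$ the points on rails and those whose first arrival is at an exit. They form a null set, and we let $K_2$ be the rest.
For $z\in K_2$, Lemma \ref{paths}(b) leads from the first arrival point along its rail to a point of some $\Gamma_i$.
That point is on a rail, so it belongs to a slide of $\Gamma_i$.
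Continuing along $\Gamma_i$ gives a route of price at most $\eps+(V(z)+3\eps)+\eps$.
With its first piece included, the motion costs at most $V(z)+6\eps$, and it is regular by $(*)$.
Finally, the first pieces lie in a compact set on which $f\ne0$.
The later pieces lie on the links and on bounded parts of the rails, and they meet the exit abscissae in a fixed finite set of points. This proves the last assertion. \done

\medskip
Each rail will now be replaced by a narrow well in $u_2$, and each exit by a narrow pulse in $u_1$.
The scales are chosen so that a pulse opens only its own well. It is too weak for the deeper wells and too brief for the wider ones.

\begin{lemma}\label{realize}
Fix a network, a compact set $\Omega$ and $\sigma>0$.
There are smooth additive laws $u^\nu$, equal to $w$ on a fixed neighborhood of the origin, with the following property.
If the motion from $z$ is regular, stays in the interior of $\Omega$, and has $|f|>\sigma$ at the exit abscissae, then $J(z,u^\nu)$ tends to its cost as $\nu\to0$.
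\end{lemma}
{\bf Proof.}
Let the rails be $y=c_j$, $j=1,\dots,n$, and let $B\ge\sigma$ bound $|f|$ and $|h|$ on $\Omega$. Put
$$H_j=5^jB,\qquad\delta_j=\nu\left(\frac{\sigma}{50B}\right)^j,\qquad\omega_j=\frac{3B\delta_j}{H_j}.$$
Let $\psi$ be smooth and odd, with $0\le\psi\le1$ on $[0,\infty)$, $\psi=1$ on $[1,2]$ and $\psi=0$ on $[3,\infty)$.
For an exit $e=(\xi_e,c_{j(e)})$ let $s_e$ be the sign of $h(e)$.
Define $u^\nu=w+a(x)+b(y)$ by
\begin{equation}\label{law}
a(x)=\sum_e3s_eH_{j(e)}\,\chi\!\left(\frac{x-\xi_e}{\omega_{j(e)}}\right),\qquad
b(y)=-\sum_jH_j\,\psi\!\left(\frac{y-c_j}{\delta_j}\right).
\end{equation}
The terms of $b$ are the wells. The terms of $a$ are the pulses, and $j(e)$ is the index of a pulse.
For small $\nu$ the terms of each sum have disjoint supports, away from zero.
The input and $\dot z$ are bounded on $\Omega$ independently of $\nu$.

We show, piece by piece, that on bounded time intervals the closed loop solution stays within $O(\nu)$ of the motion and that its input converges in $L^2$.
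As long as it is close to the motion, it meets a bounded number of pulses, separated by times bounded below independently of $\nu$.
A pulse of index $j$ lasts at most $4\omega_j/\sigma$, and its plateau lasts at least $2\omega_j/B$.

\emph{Holding.}
In the zones $\delta_i\le|y-c_i|\le2\delta_i$, the velocity $\dot y$ points toward $c_i$ and has size at least $H_i-\frac35H_i-B\ge B$, provided that no pulse of index $j\ge i$ is acting.
During a pulse of index $j>i$ the speed in these zones is at most $4H_j$, so the distance travelled in them is at most
$$16H_j\omega_j/\sigma=48B\delta_j/\sigma<\delta_i.$$
Consequently, let $s=\pm1$ and suppose that $s(y-c_i)\le\delta_i$ at a time outside the pulses.
Until a pulse of index $i$ is met, $s(y-c_i)$ stays below $2\delta_i$.
It exceeds $\delta_i$ only during a pulse or within a time $O(\nu)$ after one.

\emph{Arrival.}
Suppose that the motion arrives at rail $i$, and let $s$ be the sign of $h$ there.
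At most one pulse acts near this time. Its index is not $i$, because the arrival point is not an exit.
Outside that pulse, $s\dot y\ge sh>0$ while $s(y-c_i)\le0$.
Together with the holding estimate, this gives $|y-c_i|\le\delta_i$ at a time outside the pulses and within $O(\nu)$ of the arrival.

\emph{Slide.}
By the holding estimate, $|y-c_i|<2\delta_i$ up to the pulse of the next exit, and $|y-c_i|\le\delta_i$ when that pulse begins.
Hence $x$ follows the slide within $O(\nu)$. Moreover
$$\int\dot y^2dt=\int h\dot y\,dt+\int b(y)\dot y\,dt+\int a(x)\dot y\,dt=O(\nu).$$
For the first term, integrate by parts and use $y-c_i=O(\nu)$.
The second is an increment of a primitive of $b$, and the third is supported on times of measure $O(\nu)$.
Thus $u^\nu+g=\dot y$ tends to zero in $L^2$.

\emph{Release.}
During the pulse of an exit $e$ on rail $i$, the inequality $s_e(y-c_i)\ge-\delta_i$ persists.
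On the plateau, $s_e\dot y\ge3H_i-H_i-B\ge H_i$ for a time of at least $6\delta_i/H_i$.
Hence $s_e(y-c_i)$ reaches $5\delta_i$, which is outside the well.
From there the solution moves away from the rail, since $s_eh>0$.
At the end of the pulse it is within $O(\nu)$ of $e$.

\emph{Between rails.}
Here $u^\nu-w$ is bounded and vanishes except during times of measure $O(\nu)$, so Gronwall's inequality applies.

Finally, the motion enters an invariant neighborhood of the origin on which $u^\nu=w$ and solutions decay exponentially.
There the remaining cost from a point $z'$ is $O(|z'|)$, independently of $\nu$. The costs over $[0,\infty)$ therefore converge. \done

\subsection{The nearly optimal additive law}

\begin{theorem}\label{main}
Assume (A). For every compact set $K\subset\RE^2$ and every $\eps>0$ there are polynomials $u_1,u_2$, vanishing at zero, such that $u=u_1(x)+u_2(y)$ makes the origin locally exponentially stable and
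\begin{equation}\label{near}
\left|\{z\in K:\ J(z,u)>V(z)+\eps\}\right|<\eps.
\end{equation}
Furthermore, there is a sequence $u^n$ of such laws with $J(z,u^n)\to V(z)$ for almost every $z\in\RE^2$.
\end{theorem}
{\bf Proof.}
By Lemmas \ref{network} and \ref{realize}, $\lim_{\nu\to0}J(z,u^\nu)\le V(z)+6\eps$ for all $z\in K_2$.
Hence, for some small $\nu$, we have $J(z,u^\nu)\le V(z)+7\eps$ on a compact set $K_3\subset K_2$ with $|K_2\setminus K_3|<\eps$.
Since $u^\nu(0)=0$, its two summands can be taken to vanish at zero.

The solutions from $K_3$ stay in a bounded square and tend to the origin uniformly.
Approximate the derivatives of the two summands by polynomials, uniformly on the sides of a larger square, and integrate from zero.
A quadratic Lyapunov function of the linearization proves exponential decay, on a fixed neighborhood of the origin, for all sufficiently close approximations.
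With continuous dependence on bounded time intervals, this shows that the costs converge uniformly on $K_3$.
We obtain a polynomial law with $J\le V+8\eps$ on $K_3$.
Points with $V=\infty$ do not belong to the set in (\ref{near}), so replacing $\eps$ by $\eps/8$ proves (\ref{near}).
For the sequence, take $K=\{|z|\le n\}$ and $\eps=2^{-n}$, and use $J\ge V$ and the Borel-Cantelli lemma. \done

\begin{example}
Assumption (A) holds for three of the systems treated in \cite{rhf}: the mass-spring system with $f=y$, $g=-x^3$, the Van der Pol oscillator with $f=y$, $g=-x+0.5(1-x^2)y$, and the path following unicycle with $f=\sin y$, $g=0$.
In each of them every state can be steered to the origin in finite time, so $V$ is finite.
In \cite{rhf} the state cost is fitted to the system, for instance $Q=(x+y)^2+\sin^2y$ for the unicycle.
By Theorem \ref{main}, additive laws approach the optimal cost almost everywhere also for $Q=x^2+y^2$, or any other cost allowed by (A).
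The examples of \cite{rhf} with $f=y^3$ are not covered.
\end{example}

\section{Limits of the Approximate Solution: Bounded and Stabilizing Laws}\label{negative}
\noindent The laws (\ref{law}) have large amplitudes and may create new equilibria.
This section shows that these features are not accidents of the construction.
Let $K=[-R,R]^2$ with $R>0$, and assume the following.
\begin{itemize}
\item[(B)] The value function is finite and of class $\mathcal C^1$ on $\RE^2$, and it satisfies the HJB equation $Q+V_xf+V_yg=V_y^2/(4r)$. The feedback $k=-V_y/(2r)$ is locally Lipschitz, and $g+k\neq0$ almost everywhere in $K$.
\end{itemize}

\begin{theorem}\label{gap}
Assume (A) and (B), and suppose that $k$ is not additive on $K$. Let $\mathcal F$ be one of the following families of locally Lipschitz additive laws:
\begin{itemize}
\item[i)] those with $|u|\le B$ on $K$, for a given constant $B$;
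\item[ii)] provided that $f(x,0)\equiv0$, those for which the origin is asymptotically stable and is the only equilibrium in $K$.
\end{itemize}
Then there is $\eps>0$ such that no law in $\mathcal F$ satisfies (\ref{near}).
\end{theorem}
{\bf Proof.}
Suppose not. After passing to a subsequence, there are laws $u^n=a_n(x)+b_n(y)$ in $\mathcal F$, with $b_n(0)=0$, such that $J(z,u^n)\to V(z)$ almost everywhere in $K$.

We use Young's theorem \cite{young} in the following form.
A sequence of measurable maps $\lambda_n$ from $[-R,R]$ to the compact space $[-\infty,\infty]$ has a subsequence and a measurable family of probability measures $\mu_x$ such that
$$\int\Phi(x,\lambda_n(x))\,dx\to\iint\Phi(x,\lambda)\,d\mu_x(\lambda)\,dx$$
for every continuous $\Phi$.
Let $\mu_x$ and $\nu_y$ be the families obtained from $a_n$ and $-b_n$ along a common subsequence.

Take an interior point $z_0$ of $K$ at which $f\ne0$, $g+k\ne0$ and $J(z_0,u^n)\to V(z_0)$.
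Let $z_n(t)$ and $z(t)$ be the solutions from $z_0$ with the laws $u^n$ and $k$.
The HJB equation gives $Q+ru^2+\dot V=r(u-k)^2$, and hence
$$r\int_0^\infty\left(u^n(z_n)-k(z_n)\right)^2dt=J(z_0,u^n)-V(z_0)\to0.$$
Choose $T>0$ so that $z(t)$ stays in the interior of $K$ with $\dot x\dot y\ne0$ on $[0,T]$.
By Gronwall's inequality, $z_n\to z$ uniformly and $\dot z_n\to\dot z$ in $L^2(0,T)$.

Let $\zeta$ be continuous with compact support in $(0,T)$, and let $\Phi$ be continuous on $[-\infty,\infty]$.
Write
$$\zeta(t)=\zeta_1(x(t))\dot x(t)=\zeta_2(y(t))\dot y(t),\qquad k(z(t))=\kappa(y(t)),$$
with $\zeta_1,\zeta_2,\kappa$ continuous on $\RE$ and $\zeta_1,\zeta_2$ extended by zero.
Both $\zeta_1(x_n)\dot x_n$ and $\zeta_2(y_n)\dot y_n$ tend to $\zeta$ in $L^1$.
Substituting them for $\zeta$ and changing variables to $x_n$ and $y_n$, which does not require monotonicity, we obtain
\begin{eqnarray*}
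\int\zeta\,\Phi(a_n(x_n))\,dt&\to&\int\zeta(t)\int\Phi(\lambda)\,d\mu_{x(t)}(\lambda)\,dt,\\
\int\zeta\,\Phi(\kappa(y_n)-b_n(y_n))\,dt&\to&\int\zeta(t)\int\Phi(k(z(t))+\lambda)\,d\nu_{y(t)}(\lambda)\,dt.
\end{eqnarray*}
The arguments of $\Phi$ on the left differ by $u^n(z_n)-\kappa(y_n)$, which tends to zero in $L^2$.
Since $\Phi$ is bounded and uniformly continuous on $\RE$, the two limits agree.
Using a countable dense set of functions $\Phi$, we find that at $z(t)$, for almost every $t\in[0,T]$,
\begin{equation}\label{translate}
\mu_x\mbox{ is the translate of }\nu_y\mbox{ by }k(x,y),
\end{equation}
where translations fix $\pm\infty$.
This applies to almost every $z_0\in K$, with $T$ locally uniform on the open set where $f(g+k)\ne0$.
The flow maps of $k$ are locally bi-Lipschitz and tend to the identity as $t\to0$.
By Fubini's theorem, (\ref{translate}) therefore holds almost everywhere in $K$.

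In particular $\mu_x(\{+\infty\})=\nu_y(\{+\infty\})$ for almost every $(x,y)$, so this mass is almost everywhere constant. The same holds at $-\infty$.
We claim that both constants are zero.
In case i) this follows from $|a_n(x)|=|u^n(x,0)|\le B$.

In case ii) assume $f_y(0)>0$, the other case being symmetric. Then $f$ has the sign of $y$ near the origin.
The absence of other equilibria implies $g(x,0)+a_n(x)\ne0$ for $0<|x|\le R$.
If this quantity were positive on $(0,R]$, a solution from $(x_0,0)$ with small $x_0>0$ could not leave $\{x\ge x_0,\ y\ge0\}$ while it remained near the origin. This contradicts asymptotic stability.
Hence $a_n(x)<-g(x,0)$ for $x>0$, and likewise $a_n(x)>-g(x,0)$ for $x<0$.
The first inequality excludes mass at $+\infty$ and the second excludes mass at $-\infty$, which proves the claim.

The smallest medians $m_1(x)$ of $\mu_x$ and $m_2(y)$ of $\nu_y$ are thus finite, and (\ref{translate}) gives $k(x,y)=m_1(x)-m_2(y)$ almost everywhere.
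So $k$ satisfies (\ref{rectangle}) for almost all rectangles in $K$, and by continuity for all of them.
Then $k$ is additive on $K$, which is a contradiction. \done

\begin{remark}
The proof shows where (\ref{rectangle}) can be evaded.
A limit of additive inputs can fail to be additive only if the values of the two summands escape to infinity, as they do in Lemma \ref{phase}.
\end{remark}

\begin{example}
Take the double integrator $f=y$, $g=0$, with $r=1$. Put $W=(x+y)^2+y^2$ and
$$Q=W(1+W)\left(1+(x+2y)^2\right).$$
Substitution shows that $V=W+W^2/2$ solves the HJB equation, with
$$k=-(1+W)(x+2y).$$
Since $V$ and $Q$ are positive definite and $V$ is radially unbounded, $k$ is globally stabilizing and $V$ is the value function.
Assumptions (A) and (B) hold, and $k_{xy}=-8x-12y$, so $k$ is not additive on any square.
By Theorem \ref{main}, there are additive polynomial laws whose costs converge to $W+W^2/2$ almost everywhere.
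By Theorem \ref{gap}, on every square $[-R,R]^2$ their amplitudes tend to infinity, and all but finitely many of them have an equilibrium in that square other than the origin.
\end{example}

\section{Conclusions}
Additive laws are exactly optimal only for special costs.
Nevertheless, for second order problems that satisfy (A), they approach the optimal cost at almost every initial state, and two polynomials of one variable suffice for each accuracy.

The result concerns what the additive structure can achieve and is not a practical design.
It gives no bound on the degrees of the polynomials.
It also gives no bound on the cost from the exceptional initial states, so convergence of the average cost is not claimed.
Under (B), when the optimal feedback is not additive, unbounded amplitudes are unavoidable. When also $f(x,0)\equiv0$, locally stabilizing laws must have extra equilibria.

Two questions remain open.
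The first is whether Theorem \ref{main} extends to systems of order three or more.
The second is whether the exceptional set can be removed for some problems with a non-additive optimal feedback when the curve $f=0$ is not horizontal.

\end{document}
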